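# A Sharp Binomial Bound for Repeated Holdout Predictive Checks

Claude

*Autonomous unpublished manuscript*

**Abstract.** A holdout predictive check fits a Bayesian model to one part of the data and tests it on another. If the check is repeated on each of $K$ folds, every $p$-value involves the whole dataset, so it is unclear whether several rejections mean more than one. We determine how much they mean. For every model with conditionally i.i.d. folds and every diagnostic statistic, the number of folds that reject a correct model at level $\alpha$ is smaller in convex order than $\mathrm{Binomial}(K,\alpha)$. Conversely, every distribution allowed by this inequality occurs, to arbitrary accuracy. This gives the exact worst-case error of every rule that counts rejections. For example, all $K$ folds reject with probability at most $\alpha^K$, where general results on dependent $p$-values give only $\alpha$. The comparison with independence does not extend to all levels at once: the worst-case Kolmogorov distance of the $p$-values from uniformity has order $\sqrt{\log K/K}$. Finally, we characterize the holdout sizes for which the check is calibrated at almost every parameter, for all models and diagnostics.

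## 1 Introduction

A predictive check compares real data with data simulated from a fitted model. The holdout predictive check (HPC) of Moran, Blei and Ranganath (2024) fits and compares on separate parts of the sample. Given a diagnostic statistic $d$, it splits the data into $y^{\rm obs}$ and $y^{\rm new}$ and reports
$$p_{\rm hpc}=\Pr\big(d(y^{\rm rep})\ge d(y^{\rm new})\mid y^{\rm obs},y^{\rm new}\big),\tag{1}$$
where $y^{\rm rep}$ is drawn from the posterior predictive distribution given $y^{\rm obs}$. Moran et al. prove that (1) is asymptotically uniform for regular models and asymptotically normal diagnostics. They also point out that its value depends on the split.

Suppose a modeler splits the data in half and obtains $p_{\rm hpc}=0.1$. She exchanges the halves and obtains $0.1$ again. Is the second check new evidence?

There is reason for doubt. Each half is now used for both fitting and checking, which the HPC was designed to avoid. For all that the marginal distributions tell us, the two $p$-values could be identical.

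We show that the second check is as good as an independent one. If the model is correct, both $p$-values fall below $0.1$ with probability at most $0.01$. This holds at every sample size and needs no regularity conditions. Here "correct" means, as in Box (1980) and Meng (1994), that the parameter is drawn from the prior and the data from the likelihood. We also derive consequences for a fixed population.

Section 2 defines the $K$-fold check and gives examples. Section 3 characterizes the distribution of the number of rejections, and then treats simultaneous levels, overlapping splits and frequentist calibration. Section 4 compares the resulting tests with existing ones and shows why the assumptions are needed. Section 5 concludes. Proofs are in the appendix.

### 1.1 Related work

Cross-validated predictive checks go back to Gelfand, Dey and Chang (1992), who recognized that their $p$-values are dependent. Li and Huggins (2022) introduced the HPC independently, as the split predictive check. Their divided check handles dependence by running separate checks on disjoint subsets of the data, and its guarantee is asymptotic.

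The closest work on dependence between folds is Tesso and Vehtari (2026). They study leave-one-out probability integral transforms through asymptotic expansions in regular models, and report that tests designed for independent values tend to be conservative. For exchangeable data, Theorem 1 proves a finite-sample form of this observation, and Theorem 3 shows where it can fail.

The available finite-sample methods for combining splits allow arbitrary or exchangeable dependence (Rüger, 1978; Meinshausen, Meier and Bühlmann, 2009; Vovk and Wang, 2020; Gasparin, Wang and Ramdas, 2025). They must remain valid for $K$ copies of a single $p$-value. Without extra randomization, they therefore cannot turn $K$ values equal to $\alpha$ into anything smaller than $\alpha$.

Meng (1994) proved that a posterior predictive $p$-value is smaller in convex order than a uniform variable. Rubin-Delanchy and Lawson (2014) proved the converse. Theorems 1 and 2 are an analogous pair for the joint behavior of holdout checks, and one step in the proof of Theorem 1 is Meng's argument applied to an order statistic. The converse uses scores that reveal only their order, in the spirit of Hill (1968) and as constructed by Gravin, Sun and Tang (2022). It also uses secret sharing, in a way suggested by the private protocols of Feige, Kilian and Naor (1994).

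## 2 Repeated Holdout Predictive Checks

A *model* consists of a proper prior $\Pi$ and distributions $P_\theta$ on standard Borel spaces. Given $\theta\sim\Pi$, the folds $Y_1,\dots,Y_K$ are i.i.d. from $P_\theta$, where $K\ge2$. Nothing is assumed about the inside of a fold. It may be one observation, a batch of observations, a group in a hierarchical model, or an equal share of the words of each document in a topic model. A *diagnostic* is any measurable real function $d$ of a fold.

**Definition 1 ($K$-fold check).** Let $Q_i$ be the posterior predictive distribution of a fold given all folds except $Y_i$. Let $V_1,\dots,V_K$ be uniform on $(0,1)$ and independent of each other and of everything else. Define
$$p_i=Q_i\{y:d(y)>d(Y_i)\}+V_i\,Q_i\{y:d(y)=d(Y_i)\},\qquad N_\alpha=\#\{i:p_i\le\alpha\}.$$
The ordered $p$-values are $p_{(1)}\le\dots\le p_{(K)}$.

The variables $V_i$ break ties. The $p$-value (1) is at least $p_i$, so our upper bounds on rejection probabilities apply to it too.

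We may also reserve a block $Y_0$, independent of the folds given $\theta$, that is included in every posterior and on which $d$ may depend. Conditioning on $Y_0$ reduces this case to the one above.

### 2.1 Examples

Let $K=2$, let each fold contain $m$ observations from $N(\theta,1)$, and let $\theta\sim N(0,v)$. Take $d$ to be the mean. The standardized fold means $X_1,X_2$ have correlation $\rho=v/(v+1/m)$, and
$$p_1=1-\Phi\Big(\frac{X_1-\rho X_2}{\sqrt{1-\rho^2}}\Big),\qquad p_2=1-\Phi\Big(\frac{X_2-\rho X_1}{\sqrt{1-\rho^2}}\Big).\tag{2}$$
The two arguments of $\Phi$ have correlation $-\rho$. Sharing data makes these checks disagree.

One might guess that holdout $p$-values are always negatively dependent, but this is false. Let a fold be uniform on $(0,1)$ with prior probability $1/4$, and uniform on $(1/3,2/3)$ otherwise. Take $d(y)=-y$. If $Y_1<1/3<Y_2<2/3$, then $p_1=Y_1/10$ and $p_2=Y_2$. Hence
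$$\Pr(p_1\le 1/30,\ p_2\le 2/3)\ge \tfrac1{36}>\tfrac1{30}\cdot\tfrac23 .$$
The general law concerns checks run at a common level.

## 3 The distribution of the number of rejections

Write $X\le_{\rm cx}X'$ if $E\varphi(X)\le E\varphi(X')$ for every convex $\varphi$. Throughout, $\alpha\in(0,1)$ and $B\sim\mathrm{Binomial}(K,\alpha)$.

**Theorem 1.** *For every model and every diagnostic, $N_\alpha\le_{\rm cx}B$.*

The proof is in Appendix A.1. Equality holds for a point prior, since the checks are then independent. The theorem gives $\operatorname{Var}N_\alpha\le K\alpha(1-\alpha)$. It also transfers Chernoff bounds, such as Hoeffding's:
$$\Pr(N_\alpha/K\ge\alpha+t)\le e^{-2Kt^2},\qquad \Pr(N_\alpha/K\le\alpha-t)\le e^{-2Kt^2},\qquad t>0.\tag{3}$$

The next result shows that there is no further restriction.

**Theorem 2.** *Let $R$ take values in $\{0,\dots,K\}$ and satisfy $R\le_{\rm cx}B$. For every $\varepsilon>0$ there are a model, with finite parameter and sample spaces, and a diagnostic for which the distribution of $N_\alpha$ is within $\varepsilon$ of that of $R$ in total variation.*

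The proof is in Appendices A.2 and A.3. In the models constructed there, each fold is a single observation.

The two theorems determine the error of the rule "reject the model if at least $j$ folds do." Define
$$g_j(\alpha)=\min\Big\{1,\ \min_{i=0,\dots,j-1}\frac{E(B-i)_+}{j-i}\Big\},\qquad 1\le j\le K.$$

**Corollary 1.** *The supremum of $\Pr(N_\alpha\ge j)$ over all models and diagnostics is $g_j(\alpha)$. For each fixed $j$, $g_j(p_{(j)})$ is therefore a valid $p$-value, and $g_j$ is the smallest nondecreasing function on $(0,1)$ that makes it valid in every model. Moreover,*
$$\Pr(B\ge j)\le g_j(\alpha)\le e\Pr(B\ge j),\qquad g_K(\alpha)=\alpha^K.$$

In particular, $(\max_i p_i)^K$ is a valid $p$-value.

### 3.1 All levels at once

Cross-validated $p$-values are often assessed through their empirical distribution function. Let $D_K=\sup_\alpha|N_\alpha/K-\alpha|$. For independent $p$-values, $D_K$ has order $K^{-1/2}$. For holdout $p$-values it can be larger.

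**Theorem 3.** *For every model and diagnostic, $\Pr(D_K>t)\le2Ke^{-2Kt^2}$ for all $t>0$. Conversely, for every $\delta\in(0,1)$ there is $c>0$ such that, for all large $K$, some model and diagnostic satisfy*
$$\Pr\big(D_K\ge c\sqrt{\log K/K}\big)\ge1-\delta .$$

The first statement gives a simultaneous band that is valid in every model. The second shows that its width has the right order, and that the ordinary Kolmogorov–Smirnov test can reject a correct model with probability tending to one.

### 3.2 Overlapping splits

For the rest of Section 3, there are $n$ observations, i.i.d. from $F_\theta$ given $\theta$. A check holds out $m\le n/2$ of them and fits on the other $n-m$. Put $K=\lfloor n/m\rfloor$.

**Corollary 2.** *Let $d$ be symmetric in its $m$ arguments. Let $\bar N_\alpha$ be the fraction of all $\binom nm$ holdout sets on which the check rejects at level $\alpha$, with ties broken independently. Then $\bar N_\alpha\le_{\rm cx}B/K$. In particular, for $m=n/2$ and $\gamma>1/2$,*
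$$\Pr(\bar N_\alpha\ge\gamma)\le\frac{\alpha^2}{2\gamma-1}.$$

This is the form of the error bound in stability selection (Meinshausen and Bühlmann, 2010; Shah and Samworth, 2013). There it follows from the independence of computations made on complementary halves. Here it holds although every check uses both halves.

### 3.3 Frequentist calibration

Let $s_F(\alpha)$ be the probability that a single check rejects at level $\alpha$ when the observations are i.i.d. from a fixed population $F$. This is the mean of $N_\alpha/K$ under $F$, so Theorem 1 constrains it.

**Theorem 4.**

*(a) For every model, diagnostic, population $F$ and $\varepsilon>0$,*
$$\sup_\alpha|s_F(\alpha)-\alpha|\le\sqrt{\frac{n\varepsilon-\log\Pi\{\theta:\mathrm{KL}(F\|F_\theta)\le\varepsilon\}}{2K}}.$$

*(b) Let $1\le m_n\le n/2$ and $K_n=\lfloor n/m_n\rfloor$. The following are equivalent.*

1. *For every model and every sequence of diagnostics, the $p$-value is asymptotically uniform under $F_\theta$ for $\Pi$-almost every $\theta$.*
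2. *$\sum_n e^{-cK_n}<\infty$ for every $c>0$.*

The second condition holds when $m_n=o(n/\log n)$. It fails when $m_n\asymp n/\log n$, and for every fixed split fraction.

Suppose the prior mass in (a) is bounded below by a constant times a power of $\varepsilon$. Taking $\varepsilon=1/n$ gives an error of $O(\sqrt{m\log n/n})$ at that population, uniformly over diagnostics. Compared with the theorems of Moran et al. and of Li and Huggins, this needs a smaller holdout set. In return it needs no identifiability, no normal posterior limit, and no limit distribution for the diagnostic.

## 4 A comparison of combination rules

### 4.1 Error rates and power

Under arbitrary dependence, the best bound on $\Pr(N_\alpha\ge j)$ is $\min\{1,K\alpha/j\}$ (Rüger, 1978). The table compares this with Corollary 1 for $K=5$ and $\alpha=0.05$.

| Rejections $j$ | Arbitrary dependence | Holdout checks, $g_j(\alpha)$ | Independence |
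|---|---|---|---|
| 1 | 0.25 | 0.25 | 0.226 |
| 2 | 0.125 | 0.0238 | 0.0226 |
| 3 | 0.0833 | 0.00119 | 0.00116 |
| 4 | 0.0625 | $3.03\times10^{-5}$ | $3.00\times10^{-5}$ |
| 5 | 0.05 | $3.13\times10^{-7}$ | $3.13\times10^{-7}$ |

The gain carries over to power. Fix $K$, and suppose the folds are i.i.d. from a population under which $-m^{-1}\log p_1\to c>0$ in probability as the fold size $m$ grows. By symmetry, every $p_i$ has this exponent. Corollary 1 gives $\alpha^j\le g_j(\alpha)\le e\binom Kj\alpha^j$, so $g_j(p_{(j)})$ has exponent $jc$. A nondecreasing rule that is valid for identical $p$-values cannot return less than $p_{(1)}$, so its exponent is at most $c$.

Large $j$ thus suits misfit that appears in every fold. Small $j$ suits misfit that appears in a few folds, such as outliers.

### 4.2 Choosing diagnostics and folds

Theorem 1 concerns one-sided checks that apply the same statistic to identically distributed folds. Each of these conditions matters.

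*Two-sided checks.* In (2), $p_1+p_2\to1$ as $v\to\infty$, so the two-sided $p$-values coincide in the limit. In general, Theorem 1 applies to $d$ and $-d$ separately. By convexity, the number of two-sided rejections is then smaller in convex order than twice a $\mathrm{Binomial}(K,\alpha/2)$ variable.

*Folds with different designs.* If the second fold in (2) has mean $-\theta$, the correlation becomes $+\rho$. In regression, the folds should share a design, or the covariates should be modeled and replicated with the responses.

*Refitted diagnostics.* Let the folds be i.i.d. uniform on $(0,1)$, and check fold $i$ with the statistic $y+\sum_{l\ne i}Y_l \bmod 1$. All $K$ $p$-values are equal.

*Realized diagnostics.* Let $Y_i\sim N(\theta,I_q)$, $\theta\sim N(0,I_q)$ and $d(y,\theta)=\|y-\theta\|^2$. Let $\theta'$ be a posterior draw given the other folds. As $q\to\infty$, $d(Y_i,\theta')/q\to1+2/K$, while the replicated value tends to $1$. Every fold then rejects the correct model with probability tending to one.

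The experiments of Moran et al. use diagnostics of the last two kinds, so Theorem 1 does not apply to them directly. It does apply if the parameters in the diagnostic are fitted once, on the reserved block $Y_0$.

## 5 Discussion

Up to closure, the possible distributions of the number of rejecting folds are exactly those below the binomial in convex order. A modeler may therefore reuse the data across folds and count rejections almost as if they were independent.

Several questions remain. We have characterized $N_\alpha$ at one level, and a description of the whole process in $\alpha$ would give optimal thresholds for sums of transformed $p$-values. The models in Theorem 3 are artificial, and it would be useful to know what stability condition removes the logarithm. Finally, we have assumed exact posterior predictive distributions, and have not studied the effect of approximate inference.

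## References

Barron, A. R. (1998). Information-theoretic characterization of Bayes performance and the choice of priors in parametric and nonparametric problems. *Bayesian Statistics 6*.

Bentkus, V. (2004). On Hoeffding's inequalities. *Ann. Probab.* 32.

Box, G. E. P. (1980). Sampling and Bayes' inference in scientific modelling and robustness. *J. R. Stat. Soc. A* 143.

Feige, U., Kilian, J. and Naor, M. (1994). A minimal model for secure computation. *STOC*.

Gasparin, M., Wang, R. and Ramdas, A. (2025). Combining exchangeable p-values. *PNAS* 122.

Gelfand, A. E., Dey, D. K. and Chang, H. (1992). Model determination using predictive distributions with implementation via sampling-based methods. *Bayesian Statistics 4*.

Gravin, N., Sun, E. and Tang, Z. G. (2022). Online ordinal problems: optimality of comparison-based algorithms and their cardinal complexity. arXiv:2204.01418.

Hill, B. M. (1968). Posterior distribution of percentiles: Bayes' theorem for sampling from a population. *J. Amer. Statist. Assoc.* 63.

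Hoeffding, W. (1963). Probability inequalities for sums of bounded random variables. *J. Amer. Statist. Assoc.* 58.

Li, J. and Huggins, J. H. (2022). Calibrated model criticism using split predictive checks. arXiv:2203.15897.

Meinshausen, N. and Bühlmann, P. (2010). Stability selection. *J. R. Stat. Soc. B* 72.

Meinshausen, N., Meier, L. and Bühlmann, P. (2009). P-values for high-dimensional regression. *J. Amer. Statist. Assoc.* 104.

Meng, X.-L. (1994). Posterior predictive p-values. *Ann. Statist.* 22.

Moran, G. E., Blei, D. M. and Ranganath, R. (2024). Holdout predictive checks for Bayesian model criticism. *J. R. Stat. Soc. B* 86. arXiv:1908.00882.

Rubin-Delanchy, P. and Lawson, D. J. (2014). Posterior predictive p-values and the convex order. arXiv:1412.3442.

Rüger, B. (1978). Das maximale Signifikanzniveau des Tests "Lehne $H_0$ ab, wenn $k$ unter $n$ gegebenen Tests zur Ablehnung führen". *Metrika* 25.

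Shah, R. D. and Samworth, R. J. (2013). Variable selection with error control: another look at stability selection. *J. R. Stat. Soc. B* 75.

Strassen, V. (1965). The existence of probability measures with given marginals. *Ann. Math. Statist.* 36.

Tesso, H. and Vehtari, A. (2026). LOO-PIT predictive model checking. arXiv:2603.02928.

Vovk, V. and Wang, R. (2020). Combining p-values via averaging. *Biometrika* 107.

## Appendix A: Proofs

### A.1 Proof of the binomial bound

**Notation.** Put $k=K-1$. For a distribution $P$ of a fold, let
$$H_P(y,v)=P\{d>d(y)\}+v\,P\{d=d(y)\}.$$
This is linear in $P$. If $Y\sim P$ and $V$ is an independent uniform variable, then $H_P(Y,V)$ is uniform. Hence the oracle $p$-values $U_i=H_{P_\theta}(Y_i,V_i)$ are i.i.d. uniform and independent of $\theta$. We take $B=\#\{i:U_i\le\alpha\}$.

Rank the folds by decreasing $d(Y_i)$, breaking ties by increasing $V_i$. Let $r_i$ be the rank of fold $i$. For every $P$,
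$$r_i<r_l\ \Longrightarrow\ H_P(Y_i,V_i)\le H_P(Y_l,V_l).\tag{4}$$
In particular, $r_i$ is almost surely the rank of $U_i$ among $U_1,\dots,U_K$.

Let $\mathcal F$ be generated by $(Y_i,V_i)_{i\le k}$. Let $U_{(1)}<\dots<U_{(k)}$ be the order statistics of the *first $k$* oracle $p$-values. Define
$$A_j=E[U_{(j)}\mid\mathcal F]\quad(1\le j\le k),\qquad A_0=0,\quad A_K=1 .$$

**Proof of Theorem 1.** We begin with two facts. First, $Y_K$ has distribution $Q_K$ given $\mathcal F$. So $p_K$ is uniform and independent of $\mathcal F$.

Second, let $i_j$ index the $j$th ranked of the first $k$ folds. This index is $\mathcal F$-measurable, and $Q_K=E[P_\theta\mid\mathcal F]$. By linearity, $A_j=H_{Q_K}(Y_{i_j},V_{i_j})$. Then (4) gives
$$A_{r_K-1}\le p_K\le A_{r_K}.\tag{5}$$

Fix $1\le j\le k$. Only $j$ folds have rank at most $j$, so
$$(N_\alpha-j)_+\le\#\{i:p_i\le\alpha,\ r_i>j\}.$$
Using exchangeability, (5), the first fact and Jensen's inequality, in that order,
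$$\begin{aligned}
E(N_\alpha-j)_+&\le K\Pr(p_K\le\alpha,\ r_K>j)\\
&\le K\Pr(A_j\le p_K\le\alpha)\\
&=K\,E(\alpha-A_j)_+\\
&\le K\,E(\alpha-U_{(j)})_+ .
\end{aligned}$$
The last expression equals $K\Pr(U_{(j)}<U_K\le\alpha)$, which is
$$E\,\#\{i:U_i\le\alpha,\ r_i>j\}=E(B-j)_+ .$$

Also $EN_\alpha=K\alpha=EB$. Every convex function on $\{0,\dots,K\}$ is an affine function plus a nonnegative combination of the functions $(x-j)_+$, $1\le j\le k$. The theorem follows. ∎

### A.2 Models that reveal a prescribed signal

Both lower bounds use models in which the training folds reveal a chosen signal about the oracle $p$-values, and almost nothing else about their order statistics.

Let $\omega$ be a random variable with finitely many values. A *signal* is a finite-valued function $\sigma(\omega,u)$, $u\in[0,1]^k$, that is symmetric in $u$ and constant in a neighborhood of almost every $u$. One of its values may be a special symbol $*$. Write $\sigma_i=\sigma(\omega,(U_l)_{l\ne i})$.

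**Lemma 1.** *For every signal there are finite models and diagnostics, indexed by $M$, in which $\omega$ is a component of $\theta$ and, as $M\to\infty$,*

*(a) $\Pr(\sigma_K=*,\ p_K\ne U_K)\to0$;*

*(b) $E\big[\,|A_j-E(U_{(j)}\mid\sigma_K)|\,1\{\sigma_K\ne*\}\big]\to0$ for $1\le j\le k$.*

The joint distribution of $(\omega,U_1,\dots,U_K)$ does not depend on $M$. By exchangeability, the same conclusions hold for every fold.

**Proof.** We use Lemma 2.4 of Gravin, Sun and Tang (2022). For every $M$ and $\varepsilon>0$, it provides bounded random integers $a_1<\dots<a_M$ such that any two subvectors $a_I,a_J$ with $|I|=|J|$ have distributions within $\varepsilon$ in total variation. Take $\varepsilon=1/M$.

*The model.* Let $\tau$ be a uniform permutation of $\{1,\dots,M\}$, with $\omega,a,\tau$ independent. For each $k$-subset $S$ of $\{1,\dots,M\}$, define a message $x_S$. It equals $\sigma(\omega,\tau(S)/M)$ if this is not $*$, and equals $(*,a)$ otherwise.

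Identify the possible messages with elements of a finite cyclic group. Independently for each $S$, draw shares $(w_{S,\ell})_{\ell\in S}$ uniformly subject to $\sum_{\ell\in S}w_{S,\ell}=x_S$. The parameter is $\theta=(\omega,a,\tau,w)$.

To generate a fold, draw a label $\ell$ uniformly from $\{1,\dots,M\}$ and set
$$Y=\big(\ell,\ a_{\tau(\ell)},\ (w_{S,\ell})_{S\ni\ell}\big),\qquad d(Y)=-a_{\tau(\ell)}.$$
Then $U_i=(\tau(\ell_i)-1+V_i)/M$.

*What the training folds reveal.* Condition from now on on the event that $\ell_1,\dots,\ell_k$ are distinct. This event belongs to $\mathcal F$, and its probability tends to one. Let $S$ be the set of these labels. Let $T=\tau(S)$, with elements $T_1<\dots<T_k$, and put $\sigma'=\sigma(\omega,T/M)$. Since $|T_j/M-U_{(j)}|\le1/M$ and $\sigma$ is locally constant almost everywhere, $\Pr(\sigma'\ne\sigma_K)\to0$.

For $S'\ne S$, the training folds contain a proper subset of the shares of $x_{S'}$. These visible shares are uniform and independent of $(\omega,a,\tau)$ and of all other visible shares. The shares of $x_S$ are all visible. They determine $x_S$, and their distribution depends on $(\omega,a,\tau)$ only through $x_S$. So the posterior of $(\omega,a,\tau)$ is its conditional distribution given the labels, their scores $a_{\tau(\ell_i)}$, and $x_S$.

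If $\sigma'=*$, then $a$ is known. The predictive distribution of $d$ equals its distribution under $P_\theta$, so $p_K=U_K$. This proves (a).

For (b), note that the labels, the $V_i$ and the relative order of the $\tau(\ell_i)$ are jointly independent of $(\omega,T,a)$. On $\{\sigma'\ne*\}$ we therefore have
$$|A_j-E[T_j/M\mid a_T,\sigma']|\le1/M.$$

Since $(\omega,T)$ is independent of $a$, the distribution of $((\omega,T),a_T)$ is within $1/M$ in total variation of a product distribution with the same first marginal. Put $X=T_j/M-E[T_j/M\mid\sigma']$. For any function $h$ with $|h|\le1$, the variable $Xh(a_T,\sigma')$ is bounded by one and has mean zero under the product distribution. Taking $h$ to be the sign of $E[X\mid a_T,\sigma']$ gives
$$E\big|E[X\mid a_T,\sigma']\big|\le2/M.$$

Finally, $E[T_j/M\mid\sigma'=s]$ converges to $E[U_{(j)}\mid\sigma_K=s]$ for every value $s$ of $\sigma_K$ with positive probability. This proves (b). ∎

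### A.3 Proof of the converse

Write $\nu(b)=\Pr(B=b)$.

**Lemma 2.** *If $R$ takes values in $\{0,\dots,K\}$ and $R\le_{\rm cx}B$, there is a random nondecreasing map $f$ of $\{0,\dots,K\}$ to itself, independent of $B$, such that $f(B)$ is distributed as $R$ and $E[B\mid f(B)]=f(B)$.*

**Proof.** By Strassen (1965), $R\le_{\rm cx}B$ implies that some joint distribution $\pi(r,b)$ of $(R,B)$ has $E[B\mid R]=R$. Call this a martingale coupling. Any such coupling is supported on
$$C=\{(r,b):1\le r\le k\}\cup\{(0,0),(K,K)\}.$$
It suffices to find one in which $R$ is stochastically nondecreasing in $B$. We may then let $f(b)$ be the conditional quantile of $R$ given $B=b$, evaluated at one independent uniform variable.

Suppose first that some martingale coupling is positive on all of $C$. The martingale coupling of maximal entropy is then also positive on $C$, because $-x\log x$ has infinite slope at zero. By Lagrange multipliers, it has the form
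$$\pi(r,b)=\exp(\beta_r+\gamma_b+h_rb),\qquad 1\le r\le k.$$
Row $r$ has mean $r$, and the mean of an exponential tilt increases with its parameter. So $h_r$ is increasing, and
$$\pi(r,b)\pi(r',b')\ge\pi(r,b')\pi(r',b)\qquad(r<r',\ b<b').$$
This also holds if $r=0$ or $r'=K$, where the right side vanishes. It implies the required stochastic monotonicity.

In general, choose for each $1\le r\le k$ a distribution $\lambda_r$ on $\{0,\dots,K\}$ with full support and mean $r$. Set $\lambda_0=\lambda_K=0$. For small $\eta>0$,
$$\pi_0(r,b)=\eta\lambda_r(b)+1\{r=b\}\Big(\nu(b)-\eta\sum_{r'}\lambda_{r'}(b)\Big)$$
is a martingale coupling with second marginal $\nu$, and it is positive on $C$. Apply the first case to the marginals of $(1-t)\pi+t\pi_0$, and take a subsequential limit as $t\to0$. The required properties are preserved in the limit. ∎

**Proof of Theorem 2.** Take $\omega=f$ from Lemma 2. For $u\in[0,1]^k$, let $b=\#\{l:u_l\le\alpha\}$ and define
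$$\sigma(f,u)=\begin{cases}f(b)&\text{if }f(b)>b,\\ f(b+1)&\text{if }f(b+1)\le b,\\ *&\text{otherwise.}\end{cases}$$
The first two cases are disjoint because $f$ is nondecreasing. Their values lie in $\{1,\dots,k\}$, because almost surely $f(b)=0$ forces $b=0$ and $f(b)=K$ forces $b=K$. We use the models of Lemma 1 for this signal.

*Step 1: $E[U_{(j)}\mid\sigma_K=j]=\alpha$.* Let $B'=\#\{l\le k:U_l\le\alpha\}$. Given $B'=b$, there are $b$ independent uniform points below $\alpha$ and $k-b$ above it. Hence
$$E[U_{(j)}-\alpha\mid B'=b]=\begin{cases}(1-\alpha)\dfrac{j-b}{K-b},&b<j,\\[2mm] \alpha\,\dfrac{j-b-1}{b+1},&b\ge j.\end{cases}$$
We also have
$$\Pr(B'=b)\frac{1-\alpha}{K-b}=\frac{\nu(b)}K,\qquad \Pr(B'=b)\frac{\alpha}{b+1}=\frac{\nu(b+1)}K .$$
The event $\sigma_K=j$ means $f(b)=j$ when $b<j$, and $f(b+1)=j$ when $b\ge j$. Summing over $b$,
$$E[(U_{(j)}-\alpha)1\{\sigma_K=j\}]=\frac1K\sum_{b=0}^K\nu(b)(j-b)\Pr(f(b)=j).$$
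The right side is zero because $E[B\mid f(B)]=f(B)$.

*Step 2: the rejection rule.* On $\{\sigma_K=j\}$, Step 1 and Lemma 1(b) show that $A_j\to\alpha$ in probability. By (5), the events $\{p_K\le\alpha\}$ and $\{r_K\le j\}$ can differ only if $|p_K-\alpha|\le|A_j-\alpha|$. This has vanishing probability on $\{\sigma_K=j\}$, since $p_K$ is uniform.

Together with Lemma 1(a), this shows that with probability tending to one, fold $K$ rejects exactly when
$$\sigma_K\ne*\text{ and }r_K\le\sigma_K,\qquad\text{or}\qquad\sigma_K=*\text{ and }U_K\le\alpha.\tag{6}$$

*Step 3: (6) is equivalent to $r_K\le f(B)$.* Write $b=B'$. If $U_K\le\alpha$, then $B=b+1$ and $r_K\le b+1$. If $U_K>\alpha$, then $B=b$ and $r_K\ge b+1$.

- Suppose $f(b)>b$. If $U_K>\alpha$, then $\sigma_K=f(B)$. If $U_K\le\alpha$, then $r_K\le\sigma_K\le f(B)$, so both conditions hold.
- Suppose $f(b+1)\le b$. If $U_K\le\alpha$, then $\sigma_K=f(B)$. If $U_K>\alpha$, then $r_K>\sigma_K\ge f(B)$, so both fail.
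- Otherwise $f(b)\le b$ and $f(b+1)\ge b+1$. Then $r_K\le f(B)$ exactly when $U_K\le\alpha$.

The same reasoning applies to every fold. With probability tending to one, the rejecting folds are those of rank at most $f(B)$. Thus $N_\alpha=f(B)$, which is distributed as $R$. ∎

### A.4 Proofs of the corollaries

**Proof of Corollary 1.** Put $\psi(i)=E(B-i)_+$ for integers $i$. For $i<j$, Markov's inequality and Theorem 1 give $\Pr(N_\alpha\ge j)\le\psi(i)/(j-i)$.

For sharpness, by Theorem 2 it suffices to find an integer-valued $R\le_{\rm cx}B$ with $\Pr(R\ge j)\ge g$, where $g=g_j(\alpha)$. The construction is a lattice version of Lemma 2 of Rubin-Delanchy and Lawson (2014). If $K\alpha\ge j$, take $R$ with mean $K\alpha$ and values in $\{\lfloor K\alpha\rfloor,\lceil K\alpha\rceil\}$. Otherwise, set
$$\chi(i)=\max\{K\alpha-i,\ g(j-i),\ 0\}.$$
This function is convex and vanishes for $i\ge j$. It equals $K\alpha-i$ for $i\le0$, since $g\le K\alpha/j<1$. So $\Pr(R\ge i)=\chi(i-1)-\chi(i)$ defines a variable on $\{0,\dots,j\}$ with mean $K\alpha$ and $E(R-i)_+=\chi(i)\le\psi(i)$. Hence $R\le_{\rm cx}B$, and $\Pr(R\ge j)=\chi(j-1)\ge g$.

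Validity of $g_j(p_{(j)})$ follows from $\{p_{(j)}\le\alpha\}=\{N_\alpha\ge j\}$. If $\tilde g$ is nondecreasing and $\tilde g(p_{(j)})$ is always valid, then $\Pr(p_{(j)}\le\alpha)\le\tilde g(\alpha)$ in every model. So $\tilde g\ge g_j$.

Markov's inequality for $B$ gives $g_j(\alpha)\ge\Pr(B\ge j)$. For $j=K$, the choice $i=K-1$ gives equality.

The upper comparison is of the type used by Bentkus (2004). The sequence $\beta_l=\Pr(B\ge l)$ is log-concave on the integers. With $q=\beta_j/\beta_{j-1}\in(0,1)$, we have $\beta_l\le\beta_jq^{l-j}$ for all $l$. Choose an integer $h\ge1$ with $1/(h+1)\le1-q\le1/h$. Since $x(1-x)^{h-1}$ increases on $[0,1/h]$,
$$g_j(\alpha)\le\frac{\psi(j-h)}h\le\frac{\beta_j}{h(1-q)q^{h-1}}\le\Big(1+\frac1h\Big)^h\beta_j\le e\beta_j .$$
The first inequality also holds for $h>j$, because then $\psi(j-h)/h\ge\min\{1,K\alpha/j\}$. ∎

**Proof of Corollary 2.** We use the averaging device of Hoeffding (1963). Choose $K$ disjoint holdout sets uniformly at random, and put the remaining observations in $Y_0$. Given the data and the tie-breaking variables, the mean of $N_\alpha/K$ is $\bar N_\alpha$. Jensen's inequality and Theorem 1 give the first claim. For $K=2$, apply Markov's inequality to $(2\bar N_\alpha-1)_+$, whose mean is at most $E(B-1)_+=\alpha^2$. ∎

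### A.5 Proof of Theorem 3

If $D_K>t$, then for some $j$ either $p_{(j)}<j/K-t$ or $p_{(j)}>(j-1)/K+t$. By (3), each of these $2K$ events has probability at most $e^{-2Kt^2}$. This proves the upper bound.

For the lower bound, we arrange that all folds in one short interval see a misleading signal and move out of that interval. Put
$$\epsilon=\sqrt{\log K/K},\qquad L=\lceil54/(\delta\epsilon)\rceil,\qquad h=\lfloor K/2\rfloor.$$
Limits are taken as $K\to\infty$.

*The signal.* Choose $t$ so that $G=\{U_{(h)}>t\}$ has probability $1/L$. At $x=h/K+\epsilon/3$, Stirling's formula gives
$$\Pr(U_{(h)}>x)=\Pr(\mathrm{Binomial}(k,x)<h)=K^{-2/9+o(1)}.$$
This exceeds $1/L=K^{-1/2+o(1)}$, so $t\ge h/K+\epsilon/3$ for large $K$. Let $\Delta=E[U_{(h)}-h/K\mid G]$. Then $\Delta\ge\epsilon/3$, and $\Delta^2\le L\operatorname{Var}U_{(h)}\to0$.

Let $\omega$ be uniform modulo $L$. Set $\sigma_K=1$ if $G$ occurs or if
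$$\omega+\sum_{l\le k}\lfloor LU_l\rfloor\equiv0\pmod L,$$
and set $\sigma_K=0$ otherwise. The congruence has probability $1/L$ and is independent of the $U_l$.

Uniform order statistics satisfy
$$E[U_{(j)}-j/K\mid U_{(h)}]=c_j\,(U_{(h)}-h/K),\qquad c_j=\min\Big\{\frac jh,\frac{K-j}{K-h}\Big\}.$$
It follows that
$$E[U_{(j)}\mid\sigma_K=0]=\frac jK-\frac{c_j\Delta}{L-1},\qquad E[U_{(j)}\mid\sigma_K=1]=\frac jK+c_j\Delta\,\frac{L-1}{2L-1}.$$

*The $p$-values.* Apply Lemma 1. For each $K$, take $M$ so large that, with probability at least $1-1/K$, every $A_j$ of every fold is within $1/K$ of the value just displayed.

We also have $\max_i|U_i-r_i/K|=O_P(K^{-1/2})=o_P(1/L)$. By (5), with probability tending to one and uniformly in $i$,
$$p_i=U_i+o(1/L)\ \text{ if }\sigma_i=0,\qquad p_i\ge U_i+c_{r_i-1}\Delta/3-o(1/L)\ \text{ if }\sigma_i=1.\tag{7}$$
On the same event, the $h$th order statistic of every training set is $h/K+o(\epsilon)$. So no training set satisfies the condition defining $G$.

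*The gap.* Let $J\in\{0,\dots,L-1\}$ be the residue of $\omega+\sum_{l\le K}\lfloor LU_l\rfloor$. It is uniformly distributed. On the event above, $\sigma_i=1$ exactly when $U_i$ lies in $I=[J/L,(J+1)/L)$.

With probability $1-\delta/2-o(1)$, the interval $I$ is contained in $[\delta/4,1-\delta/4]$. Every fold with $U_i\in I$ then has $c_{r_i-1}\ge\delta/3$, so
$$c_{r_i-1}\Delta/3\ge\delta\epsilon/27\ge2/L.$$
By (7), the $p$-values of these folds lie to the right of $I$. Every other $p$-value is within $o(1/L)$ of a point outside $I$. So the middle half of $I$ contains no $p$-value, and $D_K\ge1/(4L)$. This proves the claim with $c=\delta/220$. ∎

### A.6 Proof of Theorem 4

Form $K$ folds of size $m$ and put the remaining observations in $Y_0$. Each $p_i$ is then a check that holds out $m$ observations and fits on $n-m$. Hence $E_FN_\alpha=Ks_F(\alpha)$.

**Part (a).** Let $\bar P$ be the prior predictive distribution of all $n$ observations. The Donsker–Varadhan inequality, Theorem 1 and Hoeffding's lemma give, for every real $\lambda$,
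$$\lambda K(s_F(\alpha)-\alpha)\le\mathrm{KL}(F^n\|\bar P)+\log Ee^{\lambda(N_\alpha-K\alpha)}\le\mathrm{KL}(F^n\|\bar P)+K\lambda^2/8 .$$
Taking $\lambda=4(s_F(\alpha)-\alpha)$ gives $2K(s_F(\alpha)-\alpha)^2\le\mathrm{KL}(F^n\|\bar P)$.

It remains to apply a standard bound (Barron, 1998). Let $\Theta_\varepsilon=\{\theta:\mathrm{KL}(F\|F_\theta)\le\varepsilon\}$, which we may assume has positive prior mass. Then $\bar P\ge\Pi(\Theta_\varepsilon)\int F_\theta^n\,\Pi(d\theta\mid\Theta_\varepsilon)$. By convexity of the divergence, $\mathrm{KL}(F^n\|\bar P)\le n\varepsilon-\log\Pi(\Theta_\varepsilon)$.

**Part (b).** Since $s_{F_\theta}(\alpha)=E[N_\alpha/K_n\mid\theta]$, Jensen's inequality and Theorem 1 give $s_{F_\theta}(\alpha)\le_{\rm cx}B/K_n$ under the prior. Therefore
$$\Pi\{\theta:|s_{F_\theta}(\alpha)-\alpha|\ge t\}\le2e^{-2K_nt^2}.$$
If condition 2 holds, the Borel–Cantelli lemma gives $s_{F_\theta}(\alpha)\to\alpha$ for almost every $\theta$ and all rational $\alpha$. This is condition 1.

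Conversely, suppose $\sum_ne^{-cK_n}=\infty$ for some $c>0$. Write $n'=n-m_n$. Let $\theta=(\theta_2,\theta_3,\dots)$, where $\theta_n=\xi_n/\sqrt{n'}$ and the $\xi_n$ are independent standard normal variables. An observation is a sequence with independent $N(\theta_n,1)$ coordinates. At sample size $n$, let the diagnostic be the mean of coordinate $n$.

The predictive distribution of this diagnostic is normal and centered at half the training mean of that coordinate. The check rejects at level $1/2$ when the holdout mean exceeds this center. Hence
$$s_{F_\theta}(1/2)=\Phi\Big(\frac{\xi_n}{\sqrt{1+4n'/m_n}}\Big),\qquad 1+4n'/m_n\le5K_n .$$

There is $c_0>0$ with $\Pr(\xi_n^2\ge x)\ge c_0e^{-x}$ for all $x\ge0$. By the second Borel–Cantelli lemma, almost surely $\xi_n^2\ge cK_n$ for infinitely many $n$. For those $n$,
$$|s_{F_\theta}(1/2)-1/2|\ge\Phi\big(\sqrt{c/5}\big)-1/2>0.$$
So calibration fails at almost every $\theta$. ∎
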